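# Asymptotically Exact MMSE for DOA Estimation of Many Incoherent Equal-Power Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower bounds on the mean square error (MSE) of sorted direction-of-arrival (DOA) estimates are substitutes for the minimum MSE (MMSE). We determine the MMSE itself, to leading order, for a large known number $K$ of incoherent Gaussian sources of equal known power.

Suppose that the sines of the DOAs are independent and uniform, and that a linear array on the half-wavelength grid has $D$ coarray lags and aperture $N$. If $K\ge CD\ln(2KN)$, the MMSE equals an explicit series in the coarray weights up to a factor $1+O((D/K)^{1/8})$. This holds at every signal-to-noise ratio (SNR) and number of snapshots, and an explicit estimator attains it. For a uniform linear array of $M$ sensors the condition becomes $K\ge CM\ln M$, and this order is sharp. For $M\le K\le cM\ln M$ and suitable SNR and snapshot number, a phase-unwrapping estimator beats the series by a factor of order at least $\sqrt M$.

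We also prove the formula in two further settings. One is a fixed array with DOAs uniform on a sector, as $K\to\infty$. The other is a nested array with uniform sines, $M\ln M\ll K\le M^2$, and $o(K^2/M^2)$ snapshots.

## I. Introduction

The accuracy of a multi-source DOA estimator is usually measured by sorting the true and the estimated directions and averaging the squared differences. The smallest attainable value of this MSE is the natural reference for algorithms and array designs. Because it is hard to compute, lower bounds are used in its place.

The Cramér–Rao bound [2] and its coarray versions [3], [4] describe small errors. The Ziv–Zakai bound (ZZB) [5], [6] also accounts for large ones. Zhang, Shi and Gu [1] brought the ZZB to the sorted MSE of several sources. They asked how the error depends on the number of sources over the whole SNR range, including the underdetermined case. Their expression combines approximate error probabilities with a rescaling based on order statistics.

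Xiao and Slock [7] developed a related benchmark for line spectra. Mohajer, Tuninetti and Barletta [8] proved a rigorous two-term ZZB. They also showed that at zero SNR the coordinatewise ZZB has order $K^{-2}$, whereas the MMSE has order $K^{-1}$. Wen, Lu, Jiang and Chui [9] found the order of the MMSE for a fixed number of closely spaced sources. We know of no earlier result that gives the sorted MMSE, with its constant, uniformly in the SNR and the number of snapshots. There are three obstacles.

- Sorting couples all the sources, since one miscounted source shifts the ranks of many others.
- With many sources, the Fisher information matrix of the DOAs is singular.
- Source counts are integers. A nonlinear estimator can exploit this, so a Gaussian approximation of the source density may be badly wrong.

In this paper we overcome these obstacles for many incoherent sources of equal SNR $\eta$. Let the sines of the DOAs be uniform, rescaled to $[0,1]$. Let $w_\ell$ be the number of sensor pairs at lag $\ell$, and $T$ the number of snapshots. Theorem 1 shows that, for $K\ge CD\ln(2KN)$ and $K\to\infty$,

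$$
\mathrm{MMSE}\sim\frac1{\pi^2K}\sum_{\ell=1}^{\infty}\frac1{\ell^2(1+\gamma w_\ell)},\qquad \gamma=\frac{TK\eta^2}{(1+K\eta)^2},
\tag{1}
$$

uniformly in $T$ and $\eta$.

Theorem 2 shows that the logarithm cannot be removed. On a uniform linear array (ULA), the third obstacle is real for $M\le K\le cM\ln M$, and it disappears for $K\ge CM\ln M$. Theorem 3 proves the operator form of (1) under the prior of [1], for a fixed array. Theorem 4 proves it for growing arrays when each single source is weak. This covers nested arrays [10] with identifiable numbers of sources.

Throughout, $c$ and $C$ are positive absolute constants that may change from line to line, and $e_\ell(u)=e^{2\pi i\ell u}$. The symbol $\|\cdot\|$ denotes the Euclidean, operator or $L^2[0,1]$ norm, $\|\cdot\|_F$ the Frobenius norm, and TV the total variation distance. The space $L_0^2$ consists of the real square-integrable functions on $[0,1]$ with integral zero.

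Section II gives the model and Section III the preliminaries. Section IV contains the four theorems, Section V evaluates them in examples, and Section VI concludes.

## II. Signal Model, MSE and Benchmark

The array has $M\ge2$ sensors at distinct positions $d_1,\dots,d_M$, measured in half wavelengths. A source at angle $\theta$ has steering vector $(e^{i\pi d_m\sin\theta})_m$. We describe each DOA by a parameter $u\in[0,1]$ and write the steering vector as $\mathbf a(u)$.

**Assumption 1.** Given $u_1,\dots,u_K$, the data $\mathbf X$ consist of $T$ independent $\mathcal{CN}(\mathbf 0,\mathbf R)$ snapshots, where
$$\mathbf R=\mathbf I+\eta\sum_{k=1}^K\mathbf a(u_k)\mathbf a^{\mathrm H}(u_k).$$
Both $K$ and $\eta>0$ are known.

**Assumption 2.** The $u_k$ are independent and uniform on $[0,1]$, in one of two parametrizations.

- *Sine prior:* $u=(1+\sin\theta)/2$, and the $d_m$ are integers. After known sign changes, $\mathbf a(u)=(e_{d_m}(u))_m$.
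- *Angle prior,* as in [1]: $\theta=\vartheta_{\min}+\zeta u$ ranges over a sector of $[-\pi/2,\pi/2]$, and the $d_m$ are real.

With parentheses denoting order statistics, define
$$\mathrm{MMSE}=\inf_{\hat{\mathbf u}(\mathbf X)}\frac1K\sum_{k=1}^K\mathbb E\big(\hat u_{(k)}-u_{(k)}\big)^2 .$$
Under the angle prior, the MSE of [1] is $\zeta^2$ times the MSE in $u$.

To whiten the data, put
$$\bar{\mathbf R}=\mathbb E\mathbf R,\qquad \mathbf b(u)=\sqrt{K\eta}\,\bar{\mathbf R}^{-1/2}\mathbf a(u),\qquad \mathbf B=\int_0^1\mathbf b\mathbf b^{\mathrm H}\preceq\mathbf I,\qquad \mu=\max_u\|\mathbf b(u)\|^2 .$$
The snapshots multiplied by $\bar{\mathbf R}^{-1/2}$ have conditional covariance $\mathbf I+\boldsymbol\Delta$, where
$$\boldsymbol\Delta=\frac1K\sum_k\mathbf b(u_k)\mathbf b^{\mathrm H}(u_k)-\mathbf B .$$

Let $\mathcal Af=\int f\,\mathbf b\mathbf b^{\mathrm H}$ map $L_0^2$ to the Hermitian matrices. Put $\mathcal H=(T/K)\mathcal A^*\mathcal A$ and $h_s=1_{[0,s]}-s$. The *coarray Wiener benchmark* is

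$$
\mathrm{CWB}=\frac1K\int_0^1\big\langle h_s,(I+\mathcal H)^{-1}h_s\big\rangle\,ds .
\tag{2}
$$

We call $G=T\mu\|\mathbf B\|/K$ the *effective SNR*. The quadratic form of $\mathcal H$ has kernel $(T/K)|\mathbf b^{\mathrm H}(u)\mathbf b(v)|^2$, whose row integrals are at most $G$. Hence $\|\mathcal H\|\le G$.

Under the sine prior, let $w_\ell=\#\{(m,n):d_m-d_n=\ell\}$. The coarray is $\mathcal D=\{\ell:w_\ell>0\}$, and we set $D=|\mathcal D|\ge M$ and $N=\max\mathcal D$. Here $\bar{\mathbf R}=(1+K\eta)\mathbf I$, so $\mu\le M$ and $G=\gamma M$. The operator $\mathcal H$ multiplies sinusoids of frequency $\ell$ by $\gamma w_\ell$. The energy of $h_s$ at frequencies $\pm\ell$, averaged over $s$, is $(\pi\ell)^{-2}$. Thus (2) is the series in (1). Fewer than $D$ positive lags have $w_\ell>0$, so

$$
\mathrm{CWB}\ge \frac1{\pi^2KD}.
\tag{3}
$$

## III. Preliminaries

Let $F$ be the empirical distribution function of the $u_k$. For $f\in L_0^2$, put
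$$S(f)=K^{-1/2}\sum_kf(u_k),\qquad m(f)=\mathbb E\big(S(f)-\mathbb E[S(f)\mid\mathbf X]\big)^2\le\|f\|^2 .$$
Since $F(s)=s+K^{-1/2}S(h_s)$, the least integrated squared error in estimating $F$ is
$$V=\frac1K\int_0^1m(h_s)\,ds .$$

Under the sine prior, shifting all $u_k$ modulo 1 preserves the prior and acts unitarily on the data. The quadratic form $m$ is therefore shift invariant, so it is diagonal in the Fourier basis. If $\chi_\ell$ is its value on unit-norm sinusoids of frequency $\ell$, then

$$
V=\frac1{\pi^2K}\sum_{\ell\ge1}\frac{\chi_\ell}{\ell^2}.
\tag{4}
$$

The first lemma replaces sorting by counting. The Bahadur–Kiefer approximation [11] does this with an error of order $K^{-3/4}$, which is too large here. The proof is in Appendix A.

**Lemma 1.** *Let $0<\epsilon\le1/2$.*

*(a) $\sqrt{\mathrm{MMSE}}\ge(1-\epsilon)\sqrt V-C\epsilon^{-3}/K$.*

*(b) Given an estimator $\hat F$ of $F$, let $\tilde F$ be its $L^2$ projection onto the distribution functions on $[0,1]$. The estimates $\hat u_k=K\int_{(k-1)/K}^{k/K}\tilde F^{-1}$ have root MSE at most*
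$$(1+\epsilon)\big(\mathbb E\|\hat F-F\|^2\big)^{1/2}+C\epsilon^{-3}/K .$$

Let $\hat{\mathbf R}_w$ be the whitened sample covariance. For $f\in L_0^2$, set
$$g=(I+\mathcal H)^{-1}f,\qquad \mathbf Q=(T/K)\mathcal Ag,\qquad \hat S(f)=\sqrt K\,\mathrm{Tr}\{\mathbf Q(\hat{\mathbf R}_w-\mathbf I)\}.$$
The *Wiener quantile estimator* applies Lemma 1(b) to $\hat F(s)=s+K^{-1/2}\hat S(h_s)$.

Under the sine prior it has a simple form. Average the sample covariance over each lag $\ell$, shrink the result by $\gamma w_\ell/(1+\gamma w_\ell)$, and take quantiles of the resulting spatial spectrum. Linear MMSE estimation of coarray lags was considered earlier in [12].

**Lemma 2.** $V\le\mathbb E\|\hat F-F\|^2\le(1+\mu/K)\,\mathrm{CWB}$.

*Proof.* Given the DOAs, $\hat S(f)$ has mean $S(\mathcal Hg)=S(f)-S(g)$ and variance $(K/T)\mathrm{Tr}\{[\mathbf Q(\mathbf I+\boldsymbol\Delta)]^2\}$. We have $\mathbb E\boldsymbol\Delta=\mathbf 0$ and
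$$\mathbb E\,\mathrm{Tr}\{(\mathbf Q\boldsymbol\Delta)^2\}\le\frac1K\int(\mathbf b^{\mathrm H}\mathbf Q\mathbf b)^2\le\frac\mu K\|\mathbf Q\|_F^2 .$$
Also $(K/T)\|\mathbf Q\|_F^2=\langle g,\mathcal Hg\rangle$. The MSE of $\hat S(f)$ is therefore at most
$$\|g\|^2+(1+\mu/K)\langle g,\mathcal Hg\rangle\le(1+\mu/K)\langle f,g\rangle .$$
Take $f=h_s$ and integrate. ∎

For lower bounds we apply the van Trees inequality [13] to linear statistics of the DOAs. Let $\psi_1,\dots,\psi_n$ be bounded orthonormal functions in $L_0^2$ whose span $\mathcal V$ contains the range of $\mathcal A^*$. Put $\mathbf S=(S(\psi_a))_a$, and identify elements of $\mathcal V$ with their coordinate vectors. Then $\boldsymbol\Delta=\boldsymbol\Delta(\mathbf S)$, where $\boldsymbol\Delta(\mathbf y)=K^{-1/2}\sum_ay_a\mathcal A\psi_a$.

**Lemma 3.** *Let $\tilde{\mathbf S}$ be the sum of a bounded random vector and an independent nondegenerate Gaussian vector. Suppose that it has mean zero, covariance at most $2\mathbf I$, and Fisher information matrix $\mathbf J$ with respect to translations. Let $\delta>0$ satisfy*
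$$\mathrm{TV}(\mathbf S,\tilde{\mathbf S})+\Pr(\|\boldsymbol\Delta\|\ge1/2)\le\delta .$$
*Then, for $f,g\in\mathcal V$ with $g\ne0$,*
$$\sqrt{m(f)}\ge\frac{\langle f,g\rangle}{\sqrt{g^{\mathrm T}\mathbf Jg+(1+16\mu/K+4\delta)\langle g,\mathcal Hg\rangle}}-\Big(2+\sqrt{\mathbb E(f^{\mathrm T}\tilde{\mathbf S})^4}\Big)\delta^{1/4}.$$

*Proof.* Let $\Pi$ be the Frobenius projection onto the Hermitian matrices of operator norm at most $1/2$. It is 1-Lipschitz. Consider an auxiliary model with parameter $\tilde{\mathbf S}$ and whitened covariance $\mathbf I+\Pi\tilde{\boldsymbol\Delta}$, where $\tilde{\boldsymbol\Delta}=\boldsymbol\Delta(\tilde{\mathbf S})$. The joint laws of parameter and data in the two models are within $\delta$ in TV.

Put $\mathbf Y=\boldsymbol\Delta(g)$, so that $T\|\mathbf Y\|_F^2=\langle g,\mathcal Hg\rangle$. For $|t|\le1/2$ we have $(1+t)^{-2}\le1-2t+8t^2$. So, where $\|\tilde{\boldsymbol\Delta}\|<1/2$, the Fisher information of the data in direction $g$ is
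$$T\,\mathrm{Tr}\{[(\mathbf I+\tilde{\boldsymbol\Delta})^{-1}\mathbf Y]^2\}\le T\,\mathrm{Tr}\{(\mathbf I-2\tilde{\boldsymbol\Delta}+8\tilde{\boldsymbol\Delta}^2)\mathbf Y^2\}.$$
The right side is always nonnegative. Its mean is at most $(1+16\mu/K)\langle g,\mathcal Hg\rangle$, because $\mathbb E\tilde{\boldsymbol\Delta}^2\preceq2\,\mathbb E\boldsymbol\Delta^2\preceq(2\mu/K)\mathbf I$. The remaining event has probability at most $\delta$, and there the information is at most $4\langle g,\mathcal Hg\rangle$. By the van Trees inequality along $g$, the displayed fraction is a lower bound on the root MSE for $f^{\mathrm T}\tilde{\mathbf S}$ in the auxiliary model.

Now clip $S(f)$ and its posterior mean at $\pm\delta^{-1/4}$. This does not increase their distance. Passing to the auxiliary model adds at most $4\delta^{1/2}$ to the MSE. Removing the clipping of $f^{\mathrm T}\tilde{\mathbf S}$ adds at most $\delta^{1/4}\sqrt{\mathbb E(f^{\mathrm T}\tilde{\mathbf S})^4}$ to the root MSE. ∎

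We also use the following case of the matrix Bernstein inequality [14]. If $\mathbf z_k\in\mathbb C^n$ are i.i.d., with $\|\mathbf z_k\|^2\le\mu$ and $\mathbb E\mathbf z_k\mathbf z_k^{\mathrm H}\preceq\mathbf I$, then

$$
\Pr\Big(\Big\|\frac1K\sum_{k=1}^K\mathbf z_k\mathbf z_k^{\mathrm H}-\mathbb E\mathbf z_1\mathbf z_1^{\mathrm H}\Big\|\ge t\Big)\le2n\exp\Big(-\frac{Kt^2}{2\mu(1+t/3)}\Big).
\tag{5}
$$

## IV. Derivation of the MMSE for DOAs Estimation

### A. MMSE at Every SNR

To use Lemma 3, we need the Fourier coefficients of the source configuration to have nearly Gaussian Fisher information. Classical limit theorems for Fisher information [15], [16] concern a fixed dimension. Here the dimension may be of order $K/\ln K$, and each summand lies on a curve. The following integration-by-parts formula handles this case and is the main step of the paper. It is proved in Appendix B.

**Lemma 4.** *Let $\mathcal L\subset\mathbb Z$ be symmetric, contain $0$, and have $L\ge3$ elements, the largest being $\ell_{\max}$. Let $\psi_1,\dots,\psi_{L-1}$ be the functions $\sqrt2\cos2\pi\ell u$ and $\sqrt2\sin2\pi\ell u$ with $0<\ell\in\mathcal L$. Write $\ell_a$ for the frequency of $\psi_a$, and $S_a=S(\psi_a)$. Suppose $p=\lfloor K/(256L)\rfloor\ge1$.*

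*There are bounded real functions $W_a$ and $Z_{ab}$ of $u_1,\dots,u_K$ such that, for every $\Phi$ that is smooth near the range of $\mathbf S$,*

$$
\mathbb E\,\partial_a\Phi(\mathbf S)=\mathbb E[W_a\Phi(\mathbf S)]+\sum_b\mathbb E[Z_{ab}\,\partial_b\Phi(\mathbf S)].
\tag{6}
$$

*They satisfy*

$$
\mathbb E[W_aS_a]=1,\qquad \mathbb EW_a^2\le1+\frac{CL}K,\qquad \sum_b\mathbb EZ_{ab}^2\le4\Big(\frac{\ell_{\max}}{\ell_a}\Big)^24^{-p}.
\tag{7}
$$

**Theorem 1.** *There are absolute constants $C_0$ and $C$ such that the following holds under the sine prior. For every array, every $K\ge C_0D\ln(2KN)$, every $T\ge1$ and every $\eta>0$,*
$$\Big|\frac{\mathrm{MMSE}}{\mathrm{CWB}}-1\Big|\le C\Big(\frac DK\Big)^{1/8}.$$
*The MSE of the Wiener quantile estimator satisfies the same bound.*

*Proof.* Fix $1\le\ell\le K$ and apply Lemma 4 with $\mathcal L=\mathcal D\cup\{\pm\ell\}$. Then $L\le2D$ and $\ell_{\max}\le KN$. Let $\tilde{\mathbf S}=\mathbf S+\sigma\boldsymbol\xi$, where $\boldsymbol\xi$ is an independent standard Gaussian vector.

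*Step 1: total variation.* View $\mathbf S$ as a function on the torus $(\mathbb R/\mathbb Z)^K$. Let $\mathbf U$ be its Jacobian matrix, and put $\boldsymbol\Gamma=\mathbf U\mathbf U^{\mathrm T}$. The functions $\psi_a'/(2\pi\ell_a)$ are orthonormal, and their squares sum to $L-1$. By (5), $\boldsymbol\Gamma\succeq\mathbf I$ except with probability $4De^{-cK/D}$.

Put $\omega=\min\{1,(2\lambda_{\min}(\boldsymbol\Gamma)-1)_+\}$. For a fixed vector $\mathbf y$, the field $\mathbf v=\omega\mathbf U^{\mathrm T}\boldsymbol\Gamma^{-1}\mathbf y$ is Lipschitz and satisfies $\mathbf U\mathbf v=\omega\mathbf y$. On its support $\|\boldsymbol\Gamma^{-1}\|\le2$, and the entries of $\mathbf U$ and their derivatives are polynomially bounded in $KN$. Hence $|\mathrm{div}\,\mathbf v|\le(2KN)^C\|\mathbf y\|$.

For smooth $\Phi$ with values in $[0,1]$, integration by parts on the torus gives
$$\mathbb E\big[\omega\big(\Phi(\mathbf S+\mathbf y)-\Phi(\mathbf S)\big)\big]=-\int_0^1\mathbb E[\Phi(\mathbf S+t\mathbf y)\,\mathrm{div}\,\mathbf v]\,dt .$$
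Therefore
$$\mathrm{TV}(\mathbf S,\mathbf S+\mathbf y)\le4De^{-cK/D}+(2KN)^C\|\mathbf y\|.$$
Average over $\mathbf y=\sigma\boldsymbol\xi$. Choose $\sigma=(2KN)^{-C'}$ with a large absolute constant $C'$, and then choose $C_0$ large. Together with (5) for $\boldsymbol\Delta$, this gives the hypothesis of Lemma 3 with $\delta=K^{-8}$.

*Step 2: Fisher information.* Apply (6) with $\Phi$ equal to the $\mathcal N(\mathbf y,\sigma^2\mathbf I)$ density. This shows that the density $\varpi$ of $\tilde{\mathbf S}$ satisfies
$$-\partial_a\ln\varpi(\mathbf y)=\mathbb E\Big[W_a+\sigma^{-1}\sum_bZ_{ab}\xi_b\ \Big|\ \tilde{\mathbf S}=\mathbf y\Big].$$
By (7), for $C_0$ large,
$$J_{aa}\le1+CD/K+4\sigma^{-2}(KN)^24^{-p}\le1+CD/K .$$

*Step 3: summation.* Take $f=g=\psi_a$ with $\ell_a=\ell$ in Lemma 3. The fourth moment there is at most an absolute constant, so
$$\chi_\ell\ge\frac{1-CD/K}{1+\gamma w_\ell}-\frac C{K^2}.$$
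The terms of (1) with $\ell>K$ sum to at most $K^{-2}$. By (4) and (3),
$$V\ge(1-CD/K)\,\mathrm{CWB}-CK^{-2}\ge(1-CD/K)\,\mathrm{CWB}.$$
Lemma 2 gives the matching upper bound. Finally, apply Lemma 1 with $\epsilon=(D/K)^{1/8}$. By (3), $\epsilon^{-3}/K\le\pi\epsilon\sqrt{\mathrm{CWB}}$, which completes the proof. ∎

### B. Threshold Effect for Fewer Sources

The next result shows what replaces Theorem 1 when $K/M$ is below the order of $\ln M$.

**Theorem 2.** *Consider the ULA $d_m=m-1$ under the sine prior, with $K\ge M\ge C$. Put $\rho=K/M$.*

*(a) If $G\ge\min\{M,e^{C\rho}\ln^4M\}$, an explicit estimator has MSE at most $C_1/(KM)$, where $C_1$ is an absolute constant.*

*(b) If $\rho\ge C$ and $K\eta\le1$, then*
$$\mathrm{MMSE}\ge\frac c{KM}\cdot\frac{\min\{M,e^{c\rho}\}}{1+G}-\frac C{K^2}.$$

*(c) If $K\le cM\ln M$ and $G=\sqrt M$, then $\mathrm{MMSE}\le CM^{-1/2}\,\mathrm{CWB}$.*

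*Proof.* Part (a) is proved in Appendix C. Part (c) follows from it, because $e^{C\rho}\ln^4M\le\sqrt M$ and the first term of (1) is at least $1/(\pi^2K(1+G))$.

For (b), apply Lemma 4 with $\mathcal L=\mathcal D$, so that $p\ge\max\{2,c\rho\}$. Since $K\eta\le1$, we have $\mathbf I+\boldsymbol\Delta\succeq\mathbf I/2$. The Fisher information matrix of the data with respect to $\mathbf S$ is thus at most $4G\mathbf I$.

Let $\Sigma_b$ be the score of the data with respect to $S_b$, and put $\Sigma=\Sigma_a-\sum_bZ_{ab}\Sigma_b$. Let $\hat s=\mathbb E[S_a\mid\mathbf X]$. Apply (6) to the mean of $\hat s$ under whitened covariance $\mathbf I+\boldsymbol\Delta(\mathbf y)$, viewed as a function of $\mathbf y$. This gives $\mathbb E[\hat sW_a]=\mathbb E[\hat s\Sigma]$. Since $\Sigma$ has mean zero given the DOAs,
$$\mathbb E[(S_a-\hat s)(W_a-\Sigma)]=1 .$$
If $\ell_a\ge\ell_0:=\lceil2^{-p}M\rceil$, then (7) gives $\mathbb E(W_a-\Sigma)^2\le C(1+G)$. By Cauchy–Schwarz, $\chi_\ell\ge c/(1+G)$ for $\ell_0\le\ell<M$. As $\ell_0\le M/2$, (4) yields $V\ge c/(K(1+G)\ell_0)$. Lemma 1(a) with $\epsilon=1/2$ finishes the proof. ∎

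*Remark.* Among pairs $(T,\eta)$ with $K\eta\le1$, let $G^*$ be the infimum of the effective SNRs at which $\mathrm{MMSE}\le C_1/(KM)$. For large $M$ and $K\ge M\ln\ln M$, parts (a) and (b) give
$$c\min\{K/M,\ln M\}\le\ln G^*\le C\min\{K/M,\ln M\}.$$
In decibels, this threshold is thus proportional, up to constants, to the number of sources per sensor. It saturates when $K$ is of order $M\ln M$.

### C. Angle Prior and Identifiable Numbers of Sources

**Theorem 3.** *Fix an array and a sector. Under the angle prior,*
$$\lim_{K\to\infty}\ \sup_{T\ge1,\ \eta>0}\Big|\frac{\mathrm{MMSE}}{\mathrm{CWB}}-1\Big|=0 .$$
*The same holds for the MSE of the Wiener quantile estimator.*

*Proof.* Exponentials with distinct frequencies are linearly independent on an interval, so $\mathbf R_0=\int\mathbf a\mathbf a^{\mathrm H}$ is invertible. Thus $\mu\le\max_u\mathbf a^{\mathrm H}\mathbf R_0^{-1}\mathbf a$, uniformly in $K$ and $\eta$. The range of $\mathcal A^*$ lies in a fixed space $\mathcal V_0$ of dimension at most $M^2$, namely the centered functions $\mathbf a^{\mathrm H}\mathbf Q\mathbf a$ with $\mathbf Q$ Hermitian.

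Put $f_j(u)=\sqrt2\cos\pi ju$. Expanding $h_s=\sum_{j\ge1}\sqrt2\sin(\pi js)f_j/(\pi j)$ gives
$$KV=\sum_j\frac{m(f_j)}{\pi^2j^2},\qquad K\,\mathrm{CWB}=\sum_j\frac{\langle f_j,(I+\mathcal H)^{-1}f_j\rangle}{\pi^2j^2}\ge\sum_{j>M^2}\frac1{\pi^2j^2}.$$
The inequality holds because $(I+\mathcal H)^{-1}$ dominates the projection onto $\mathcal V_0^\perp$.

Fix $j$, and take an orthonormal basis $\boldsymbol\psi=(\psi_1,\dots,\psi_n)$ of $\mathcal V=\mathcal V_0+\mathbb Rf_j$. The derivatives $\psi_a'$ are linearly independent, so $\det[\psi_a'(u_k)]_{a,k\le n}$ is nonzero on an open set. Hence $\sum_{k\le n}\boldsymbol\psi(u_k)$ has an absolutely continuous component.

Prokhorov's theorem (see [18]) states that standardized sums of square-integrable i.i.d. vectors converge in TV to the standard Gaussian whenever some partial sum has such a component. With (5), Lemma 3 therefore applies with $\mathbf J=\mathbf I$ and $\delta\to0$, uniformly in $T$ and $\eta$. Taking $g=(I+\mathcal H)^{-1}f_j\in\mathcal V$ gives
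$$m(f_j)\ge\langle f_j,(I+\mathcal H)^{-1}f_j\rangle-o(1).$$
By dominated convergence, $V\ge(1-o(1))\mathrm{CWB}$ uniformly. Lemmas 1 and 2 complete the proof. ∎

Theorems 1 and 3 concern more sources than the coarray has lags. That requirement can be dropped when each single source is weak, as measured by $\tau=T\mu^2/K^2$. The proof is in Appendix D.

**Theorem 4.** *Consider a sequence of problems, under either prior, with*
$$K\to\infty,\qquad \mu\ln(KM)/K\to0,\qquad \tau\to0 .$$
*Suppose also that one of the following holds.*

*(i) $\tau G\to0$.*

*(ii) The prior is the sine prior, $K\le M^2$, and at least $M/4$ sensors occupy consecutive grid points.*

*Then the MMSE and the MSE of the Wiener quantile estimator are both $(1+o(1))\mathrm{CWB}$.*

## V. Examples

The examples use the sine prior and are evaluations of the formulas above.

*Example 1 (ULA).* For $\ell<M$,
$$\frac1{1+G}\le\frac1{1+\gamma w_\ell}\le\frac M{M-\ell}\cdot\frac1{1+G}.$$
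Since $\sum_{\ell<M}1/(\ell(M-\ell))\to0$, Theorem 1 gives
$$\mathrm{MMSE}\sim\frac1{6K(1+G)}+\frac1{\pi^2KM},\qquad G=\frac{TKM\eta^2}{(1+K\eta)^2},$$
as $M\to\infty$ with $K\ge CM\ln M$, uniformly in $T$ and $\eta$. This curve has no abrupt drop. Also $G\le TM/K$, so with $T=o(K/M)$ snapshots the MMSE stays at its a priori level at every SNR.

In contrast, let $1\ll K/M\ll\ln M$ and $K\eta\le1/\ln M$. At $G=1$, Theorem 4(i) gives $\mathrm{MMSE}\sim1/(12K)$. By Theorem 2(a), raising $G$ by a factor $M^{o(1)}$ then lowers the MMSE by a factor of order at least $M$.

*Example 2 (nested array).* A nested array with two equal levels identifies about $M^2/4$ sources [10]. It has $w_\ell=M/2+1-\ell$ for $1\le\ell\le M/2$. For $M\ln M\ll K\le M^2$ and $T=o(K^2/M^2)$, Theorem 4(ii) gives, at every SNR,
$$\mathrm{MMSE}\sim\frac1{6K(1+G/2)}.$$

*Example 3 (geometry).* The normalized benchmark $6K\cdot\mathrm{CWB}$ starts at 1. Its initial rate of decrease in $\gamma$ is $(6/\pi^2)\sum_{\ell\ge1}w_\ell/\ell^2$. Its floor is $(6/\pi^2)\sum\ell^{-2}$, summed over the missing positive lags. For ten sensors the values are as follows.

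| Array | Initial rate | Floor |
|---|---|---|
| ULA | 7.6 | 0.064 |
| Nested, two levels of five | 4.1 | 0.021 |
| $(3,5)$ coprime array used in [1] | 2.2 | 0.029 |

Short lags govern the departure from the a priori level, and missing lags govern the floor.

*Example 4 (comparison with the ZZB).* The coordinatewise ZZB with equally likely hypotheses is largest at zero SNR, where it equals $1/(2(K+1)(K+2))$ [8]. By (3), in the regime of Theorem 1 it falls short of the MMSE by a factor of at least $cK/D$ at every SNR. In the same regime, the Fisher information matrix in the expression of [1] is singular.

## VI. Conclusions

For incoherent equal-power sources with uniform sines, the sorted MMSE of an array on the half-wavelength grid is given by (1) at every SNR once $K\ge C_0D\ln(2KN)$. Quantiles of a Wiener-weighted spatial spectrum attain it. On a ULA the required number of sources has the right order, and for $M\le K\le cM\ln M$ the integrality of source counts allows a much smaller error.

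Coherent sources, unequal powers and the general overdetermined case are not covered. Under the angle prior, uniformity over all $T$ and $\eta$ is proved only for a fixed array. The constants have not been optimized, so the theorems do not certify accuracy for small $K$.

## Appendix A: Proof of Lemma 1

Let $\tilde F$ be any random distribution function on $[0,1]$. For $x\le y$, the number $(y-x)^2$ is twice the area of $\{x\le s<t<y\}$. Apply this to the two quantiles at each level and integrate over the level:
$$\|\tilde F^{-1}-F^{-1}\|^2=2\int_0^1\Big[\int_s^1(\tilde F(s)-F(t))_+\,dt+\int_0^s(F(t)-\tilde F(s))_+\,dt\Big]ds .$$
Put $d(s)=|\tilde F(s)-F(s)|$ and
$$\beta(s)=\sup_{t\in[0,1]}\big\{|F(t)-F(s)-(t-s)|-\epsilon|t-s|\big\}.$$
For each $s$, the sign of $\tilde F(s)-F(s)$ forces one inner integral to vanish. The other integrand lies between $(d-\beta-(1+\epsilon)|t-s|)_+$ and $(d+\beta-(1-\epsilon)|t-s|)_+$. It vanishes at the endpoint $t=1$ or $t=0$, so the lower function does too. Hence

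$$
\frac{\|(d-\beta)_+\|^2}{1+\epsilon}\le\|\tilde F^{-1}-F^{-1}\|^2\le\frac{\|d+\beta\|^2}{1-\epsilon}.
\tag{8}
$$

Let $n_j^\pm$ count the sources in the arc of length $j/K$ to the right or left of $s$, taken modulo 1. By monotonicity,
$$K\beta(s)\le2+\max_{1\le j\le K,\ \pm}\big(|n_j^\pm-j|-\epsilon j\big)_+ .$$
The counts are binomial with mean $j$, so $\mathbb E|n_j^\pm-j|^8\le Cj^4$. Using $(x-a)_+^2\le x^8/a^6$ and summing over $j$ gives $\mathbb E\beta(s)^2\le C\epsilon^{-6}K^{-2}$.

For (a), let $\tilde F$ be the empirical distribution function of arbitrary estimates. The middle term of (8) is their sorted squared error, and $\mathbb E\|d\|^2\ge V$. For (b), projection onto a closed convex set containing $F$ does not increase the distance to $F$. Averaging $\tilde F^{-1}$ over the intervals where $F^{-1}$ is constant does not increase the distance to $F^{-1}$. In both cases (8) and Minkowski's inequality give the claim. ∎

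## Appendix B: Proof of Lemma 4

We express a trigonometric polynomial $f$ through the Fourier coefficients of $e^f$, with an exact remainder. We then realize polynomials in those coefficients as U-statistics of the DOAs.

*Step 1: a norm on formal series.* Let $\varepsilon_j$, $j\ne0$, be indeterminates, and put $\varepsilon=\sum_{j\ne0}\varepsilon_je_j$. For a homogeneous polynomial
$$q=\sum\alpha(j_1,\dots,j_n)\,\varepsilon_{j_1}\cdots\varepsilon_{j_n},$$
let $[q]$ be the least $\ell^2$ norm of such an array $\alpha$. The symmetric array attains it.

Consider formal series $A=\sum_{n\ge1}\sum_\ell A_{n,\ell}e_\ell$, where $A_{n,\ell}$ is a homogeneous polynomial of degree $n$. We require every monomial of $A_{n,\ell}$ to satisfy $j_1+\dots+j_n=\ell-j$, for an integer $j$ that depends only on $A$. Define
$$\|A\|_*=\sum_{n\ge1}8^{-n}L^{(1-n)/2}\sup_\ell\,[A_{n,\ell}].$$
Let $P$ retain the frequencies in $\mathcal L$. Then $\|PA\|_*\le\|A\|_*$ and $\|\varepsilon e_j\|_*=1/8$. Moreover,

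$$
\|AB\|_*\le\|A\|_*\|B\|_*\qquad\text{whenever }A=PA .
\tag{9}
$$

To see this, consider $\sum_{k\in\mathcal L}A_{n,k}B_{n',\ell-k}$. The tensor products of the symmetric arrays have disjoint supports for different $k$, because the first $n$ indices determine $k$. The norm of the sum is thus at most $\sqrt L\,\sup_k[A_{n,k}]\sup_k[B_{n',k}]$, which gives (9).

*Step 2: a band-limited logarithm.* The equation
$$\phi=P[\varepsilon e^{-\phi}+e^{-\phi}-1+\phi]$$
determines the homogeneous parts of $\phi=\sum_{n\ge1}\phi_n$ recursively, with $\phi_1=P\varepsilon$. Since $e^{1/4}/8+e^{1/4}-5/4<1/4$, induction on the degree and (9) give $\|\phi\|_*\le1/4$. Put $r=(1+\varepsilon)e^{-\phi}-1$. Then
$$Pr=0,\qquad \|r\|_*\le\tfrac98e^{1/4}-1<\tfrac12 .$$

Define linear operators
$$\mathcal Rg=P[rg],\qquad \mathcal Qv=\sum_{k\ge0}(-\mathcal R)^kP[e^{-\phi}v].$$
If $g=Pg$, then $P[e^{-\phi}(1+\varepsilon)g]=g+\mathcal Rg$. Hence $\mathcal Q[(1+\varepsilon)g]=g$. Differentiating $Pr=0$ in $u$ gives $P[e^{-\phi}\varepsilon']=P[e^{-\phi}(1+\varepsilon)\phi']$. Hence $\mathcal Q\varepsilon'=\phi'$.

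Let $\mathcal Q_n$ be the part of $\mathcal Q$ of degree $n$. Comparing degrees, for every fixed trigonometric polynomial $g=Pg$ we get

$$
\mathcal Q_0g=g,\qquad \mathcal Q_n[\varepsilon g]=-\mathcal Q_{n+1}g,\qquad \mathcal Q_n\varepsilon'=\phi_{n+1}' .
\tag{10}
$$

Each of these is a polynomial identity in finitely many $\varepsilon_j$. By (9), $\|\mathcal Q[\varepsilon e_j]\|_*\le2e^{1/4}/8<1$. So, for $j,\ell\in\mathcal L$,

$$
[\phi_{n,\ell}]\le\tfrac14\,8^nL^{(n-1)/2},\qquad [(\mathcal Q_pe_j)_\ell]\le8^pL^{(p-1)/2}.
\tag{11}
$$

*Step 3: the exact remainder.* For a small real vector $\mathbf t$, let $f=iK^{-1/2}\sum_bt_b\psi_b$ and $z=\int e^f\ne0$. Substitute for $\varepsilon$ the mean-zero function $e^f/z-1$. It satisfies $\varepsilon'=f'+\varepsilon f'$, so (10) telescopes:
$$\sum_{n=1}^p\phi_n'=\sum_{n=0}^{p-1}(\mathcal Q_nf'-\mathcal Q_{n+1}f')=f'-\mathcal Q_pf' .$$
Let $\Psi_a$ be the mean-zero antiderivative of $\psi_a$. Integrating against $-\sqrt K\,\Psi_a$ gives

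$$
it_a=\sqrt K\sum_{n=1}^p\int\psi_a\phi_n-\sum_bit_b\int\Psi_a\,\mathcal Q_p\psi_b' .
\tag{12}
$$

*Step 4: U-statistics.* For $q$ of degree $n\le K$ with symmetric array $\alpha$, let $U(q)$ be the average of
$$\sum\alpha(j_1,\dots,j_n)\,e_{-j_1}(u_{k_1})\cdots e_{-j_n}(u_{k_n})$$
over all distinct $k_1,\dots,k_n$. Since $\mathbb E[e_{-j}(u_1)e^{f(u_1)}]=z\varepsilon_j$ for $j\ne0$,
$$\mathbb E\big[U(q)e^{i\mathbf t^{\mathrm T}\mathbf S}\big]=z^Kq .$$
The kernel of $U(q)$ has mean zero in each variable. As in Hoeffding's variance formula [17], different degrees are therefore orthogonal, and

$$
\mathbb E|U(q)|^2=\binom Kn^{-1}[q]^2\le(n/K)^n[q]^2 .
\tag{13}
$$

Set
$$W_a=\sqrt K\sum_{n=1}^pU\Big(\int\psi_a\phi_n\Big),\qquad Z_{ab}=-U\Big(\int\Psi_a\,\mathcal Q_p\psi_b'\Big).$$
Multiplying (12) by $z^K$ proves (6) for $\Phi(\mathbf y)=e^{i\mathbf t^{\mathrm T}\mathbf y}$ with $\mathbf t$ small. Both sides are entire in $\mathbf t$, so it holds for all $\mathbf t$. Since $\mathbf S$ has compact range, Fourier inversion gives it for all the stated $\Phi$. We may then replace $W_a$ and $Z_{ab}$ by their real parts.

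The term $n=1$ of $W_a$ is $S_a$, so $\mathbb E[W_aS_a]=1$. Finally, (11), (13) and $64pL/K\le1/4$ give
$$\mathbb EW_a^2\le1+\frac KL\sum_{n=2}^p\Big(\frac{64nL}K\Big)^n\le1+\frac KL\sum_{n\ge2}\Big(\frac{64nL}K\Big)^24^{2-n}\le1+\frac{CL}K$$
and
$$\sum_b\mathbb EZ_{ab}^2\le4\Big(\frac{\ell_{\max}}{\ell_a}\Big)^2\Big(\frac{64pL}K\Big)^p .$$
This proves (7). ∎

## Appendix C: Proof of Theorem 2(a)

If $G\ge M$, splitting (1) at $\ell=M/2$ gives $\mathrm{CWB}\le C/(KM)$, and Lemmas 1 and 2 apply. Assume from now on that $e^{C\rho}\ln^4M\le G<M$. In particular, $K\le M\ln M$.

The error of a linear estimate of $KF$ drifts slowly. We track this drift modulo 1 and unwrap it. The phase of a counting function is a known tool for one-dimensional particle systems [19], and recovery of a field from its fractional part is studied in [20].

*Step 1: a linear estimate.* Let $\varsigma$ be the 1-periodic function equal to $1/2-x$ on $[0,1)$. Put $H(s)=\sum_k\varsigma(s-u_k)$, so that $H(s)-H(0)=K(F(s)-s)$.

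Take a Jackson kernel $\kappa=\sum\kappa_\ell e_\ell$ of degree at most $M/2$. It is an even probability density with $\kappa(x)\le CM(1+M|x|)^{-4}$ for $|x|\le1/2$. The function $\varphi=\kappa*\varsigma-\varsigma$ is odd and equals $-\int_x^{1/2}\kappa$ on $(0,1/2]$. Hence $|\varphi(x)|\le C(1+M|x|)^{-3}$ for $|x|\le1/2$.

Let $\hat r_\ell$ be the average of the unwhitened sample covariance $\hat{\mathbf R}$ over lag $\ell$, and define
$$\hat H(s)=\frac1\eta\sum_{0<|\ell|\le M/2}\frac{\kappa_\ell\,\hat r_{-\ell}}{2\pi i\ell}\,e_\ell(s).$$
Its conditional mean is $H+\Theta$, where $\Theta(s)=\sum_k\varphi(s-u_k)$. Write $\hat H=H+\Theta+\nu$. At the points $s_j=j/M$, $0\le j<M$,

$$
\hat H(s_j)+Ks_j=KF(s_j)+\Theta(s_j)+\alpha_j,\qquad \alpha_j=H(0)+\nu(s_j).
\tag{14}
$$

*Step 2: averaging the phase.* We have
$$q:=\mathbb Ee^{2\pi i\Theta(s)}=\Big(\int\cos2\pi\varphi\Big)^K\ge(1-C/M)^K\ge e^{-C\rho}.$$
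Let $n=\lceil C\rho q^{-2}\ln M\rceil$. If the constant in the theorem is large enough, then $n\le M$. Split the grid into consecutive blocks of between $n$ and $2n$ points.

Deleting a source at $u$ changes a block average of $e^{2\pi i\Theta(s_j)}$ by at most $(2\pi/n)\sum_j|\varphi(s_j-u)|$, with the sum taken over the block. This bound has supremum at most $C/n$ and integral at most $C/M$. So the martingale that reveals the sources one at a time has increments at most $C/n$ and total conditional variance at most $C\rho/n$.

By Freedman's inequality [22], a real martingale with increments at most $R$ and total conditional variance at most $v$ deviates by $t$ with probability at most $2e^{-t^2/(2v+2Rt)}$. Apply this to the real and imaginary parts. Except with probability $M^{-7}$, all block averages are within $q/10$ of $q$.

*Step 3: slow drift.* For grid points with $|s-s'|\le2n/M$,
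$$\nu(s)-\nu(s')=\eta^{-1}\mathrm{Tr}\{\mathbf Q(\hat{\mathbf R}-\mathbf R)\}$$
for a Hermitian Toeplitz matrix $\mathbf Q$. By Parseval's identity,
$$\|\mathbf Q\|_F^2=\sum_{0<|\ell|\le M/2}\frac{\kappa_\ell^2\,|e_\ell(s)-e_\ell(s')|^2}{4\pi^2\ell^2w_\ell}\le\frac{2|s-s'|}M\le\frac{4n}{M^2}.$$
By (5), $\|\mathbf R\|\le C(1+K\eta)\ln M$ except with probability $M^{-7}$. Condition on DOAs for which this bound holds. The difference is then an average over $T$ snapshots of weighted sums of independent centered exponential variables. In each snapshot the squared weights sum to at most
$$v_0^2=\frac{Cn(1+K\eta)^2\ln^2M}{\eta^2M^2}\ge1 .$$
By Bernstein's inequality, the difference exceeds $q/100$ in absolute value with probability at most
$$2\exp\Big(-\frac{cTq^2}{v_0^2}\Big)\le2\exp\Big(-\frac{cGq^2}{\rho n\ln^2M}\Big)\le M^{-10}.$$
The last step uses $G\ge e^{C\rho}\ln^4M$. Take a union bound over the pairs.

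*Step 4: unwrapping.* Suppose that the events of Steps 2 and 3 hold. Since $KF(s_j)$ is an integer, (14) shows that each block average of $e^{2\pi i(\hat H(s_j)+Ks_j)}$ is within $q/5$ of $qe^{2\pi i\alpha}$. Here $\alpha$ is the first $\alpha_j$ of the block. The argument of the average therefore gives $\alpha$ modulo 1 with error below $1/20$.

The values of $\alpha$ in adjacent blocks differ by at most $1/100$. In each block, choose the branch nearest to the preceding estimate, and use it as $\hat\alpha_j$ throughout the block. Then $\hat\alpha_j-\hat\alpha_0$ is within 1 of $\alpha_j-\alpha_0$ for all $j$. Define
$$K\hat F(s_j)=\hat H(s_j)-\hat H(0)+Ks_j-(\hat\alpha_j-\hat\alpha_0).$$
It differs from $KF(s_j)$ by at most $|\Theta(s_j)|+|\Theta(0)|+1$, and $\mathbb E\Theta(s)^2=K\|\varphi\|^2\le C\rho$.

Extend $\hat F$ with slope 1 to the right of each grid point, which adds an error of mean square at most $\rho/K^2$. Then clip it to $[0,1]$. The exceptional events contribute at most $CM^{-7}$. Hence $\mathbb E\|\hat F-F\|^2\le C/(KM)$, and Lemma 1(b) completes the proof. ∎

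## Appendix D: Proof of Theorem 4

We use a likelihood-ratio covariance inequality in the style of Bobrovsky and Zakai [21], in which one source is relocated anywhere in $[0,1]$.

*Step 1: the inequality.* Let $\mathbf R_w=\mathbf I+\boldsymbol\Delta$ and $\mathbf R_-=\mathbf R_w-\mathbf b(u_K)\mathbf b^{\mathrm H}(u_K)/K$. By (5), there is a sequence $\epsilon\to0$ such that the event $\Omega=\{\mathbf R_-\succeq(1-\epsilon)\mathbf I\}$ fails with probability at most $K^{-5}$. This event does not depend on $u_K$.

For $f,g\in L_0^2$, put $\hat s=\mathbb E[S(f)\mid\mathbf X]$ and
$$L_y=\frac{p(\mathbf X\mid u_1,\dots,u_{K-1},y)}{p(\mathbf X\mid u_1,\dots,u_K)},\qquad \Psi=S(g)-\sqrt K\,1_\Omega\int g(y)L_y\,dy .$$
Exchangeability and a change of measure give
$$\mathbb E[\hat s\Psi]=\sqrt K\,\mathbb E[\hat s\,1_{\Omega^c}\,g(u_K)],$$
which is at most $K^{-2}\|f\|\|g\|$ in absolute value. Given the DOAs, $L_y$ has mean 1, so $\Psi$ has conditional mean $S(g)$. In particular, $\mathbb E\Psi^2\ge\|g\|^2$. By Cauchy–Schwarz,

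$$
\sqrt{m(f)}\ge\frac{\langle f,g\rangle}{\sqrt{\mathbb E\Psi^2}}-\frac{\|f\|}{K^2}.
\tag{15}
$$

With $\Lambda(y,y')=\mathbb E[L_yL_{y'}\mid u_1,\dots,u_K]$, we also have
$$\mathbb E\Psi^2=\|g\|^2+K\,\mathbb E\Big[1_\Omega\iint g(y)g(y')\Lambda(y,y')\,dy\,dy'\Big].$$

*Step 2: expansion of $\Lambda$.* Work on $\Omega$. Put $\mathbf v_y=(K\mathbf R_w)^{-1/2}\mathbf b(y)$ and $\mathbf v_*=\mathbf v_{u_K}$. Then $\|\mathbf v_y\|^2\le2\mu/K\to0$. With $\mathbf D_y=\mathbf v_y\mathbf v_y^{\mathrm H}-\mathbf v_*\mathbf v_*^{\mathrm H}$, a Gaussian integral gives
$$\ln\Lambda=-T\ln\det(\mathbf I-\mathbf D_y\mathbf D_{y'})=T\sum_{n\ge1}\frac1n\mathrm{Tr}\{(\mathbf D_y\mathbf D_{y'})^n\}.$$
Let $q_1=|\mathbf v_y^{\mathrm H}\mathbf v_{y'}|^2$, $q_2=|\mathbf v_*^{\mathrm H}\mathbf v_y|^2$, $q_3=|\mathbf v_*^{\mathrm H}\mathbf v_{y'}|^2$, and $q=q_1+q_2+q_3$.

The $n$th trace expands into $4^n$ cyclic products of $2n$ inner products. One product involves only $\mathbf v_*$. Every other product has at least two factors joining different labels among $y,y',*$, so its modulus is at most $q(2\mu/K)^{2n-2}$. Since $Tq\le12\tau$ and $\mu^2/K^2\le\tau$,
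$$\Lambda=e^{\lambda}\big[1+T(q_1-q_2-q_3)+O(\tau Tq)\big],$$
where $\lambda=O(\tau)$ does not depend on $y$ or $y'$.

*Step 3: integration.* The terms $1$, $q_2$ and $q_3$ vanish against $g(y)g(y')$, because $\int g=0$. The main term is
$$KT\iint g(y)g(y')q_1=\frac TK\big\|\mathbf R_w^{-1/2}(\mathcal Ag)\mathbf R_w^{-1/2}\big\|_F^2\le\frac{\langle g,\mathcal Hg\rangle}{(1-\epsilon)^2}.$$
For the remainder, note that $\int q_1\,dy'\le4\mu\|\mathbf B\|/K^2=4G/(KT)$. The Sherman–Morrison formula gives $q_2\le K^{-2}|\mathbf b^{\mathrm H}(u_K)\mathbf R_-^{-1}\mathbf b(y)|^2$. So the mean of $q_2$ over $u_K$ is also at most $4G/(KT)$, and likewise for $q_3$. Consequently,
$$\mathbb E\Psi^2\le(1+C\tau G)\|g\|^2+(1+o(1))\langle g,\mathcal Hg\rangle .$$
Take $g=((1+C\tau G)I+\mathcal H)^{-1}f$ in (15). Uniformly in $f$,

$$
m(f)\ge(1-o(1))\big\langle f,((1+C\tau G)I+\mathcal H)^{-1}f\big\rangle-2K^{-2}\|f\|^2 .
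\tag{16}
$$

*Step 4: conclusion.* Since $\|\mathbf B\|\le\mu$, we have $G\le\tau K=o(K)$. Also $\mathrm{CWB}\ge1/(6K(1+G))$, because $\|\mathcal H\|\le G$. Thus $K^2\,\mathrm{CWB}\to\infty$, and the last term of (16) is negligible.

In case (i), (16) directly gives $V\ge(1-o(1))\mathrm{CWB}$.

In case (ii), every $\ell\le M/8$ has $w_\ell\ge M/8$, so $\tau G\le8\tau\gamma w_\ell$. For these $\ell$, (16) gives $\chi_\ell\ge(1-o(1))/(1+\gamma w_\ell)-2K^{-2}$. The other terms of (1) sum to $O(1/(KM))$. This is $o(\mathrm{CWB})$, since $1+G=1+\tau K/M=o(M)$. So again $V\ge(1-o(1))\mathrm{CWB}$.

In both cases, Lemmas 1 and 2 complete the proof. ∎
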